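\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\half}{{\textstyle\frac12}}
\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\bz}{\mathbf z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{Monotone homeomorphisms, $r_L$--density and Asplund spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
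\maketitle

\begin{abstract}\noindent
We prove that a real Banach space is an Asplund space exactly when some monotone homeomorphism maps it onto its dual. In an Asplund space, moreover, every nonempty open convex set is carried by a monotone homeomorphism onto the interior of any weak$^*$ closed convex body in the dual. In any other space, no two nonempty open sets are related in this way. One of these homeomorphisms is close to the duality mapping, and it extends Minty's parametrization to all closed $r_L$--dense monotone sets over an Asplund space. We also answer a question of Simons and Wang on nonmonotone sets, by finding the norms for which their approximate Minty theorem has a converse.
\end{abstract}

\section{Introduction}

When does a Banach space admit a monotone homeomorphism onto its dual? We are led to this question by the approximate Minty type results of Simons and Wang \cite{SW}, which we wish to replace by exact results, with solutions that are unique and depend continuously on the data.

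Throughout, $E$ is a nonzero real Banach space, $j:=\half\|\cdot\|^2$, $J:=\partial j$, and
$$r_L(x,x^*):=j(x)+j^*(x^*)+\scal{x}{x^*}\ \ge\ \half(\|x\|-\|x^*\|)^2.$$
Topological terms refer to the norm topologies unless we say otherwise.

\begin{definition}[See {\cite[Definition 1.1]{SW}}]
A set $A\subseteq E\times E^*$ is \emph{$r_L$--dense} if $\inf_{a\in A}r_L(a-y)=0$ for every $y\in E\times E^*$. We write $\QQ$ for the family of closed, monotone, $r_L$--dense sets.
\end{definition}

The members of $\QQ$ are also known as the maximally monotone sets that are quasidense, or of type (NI), or of type (D); see \cite{QMM}. If $E$ is reflexive then $\QQ$ contains every maximally monotone set.

Here is the background. In a Hilbert space, Minty \cite{Minty} showed that $(s,s^*)\mapsto s+s^*$ maps each maximally monotone set homeomorphically onto the space. A reflexive space can be renormed so that $J$ is a homeomorphism (Asplund \cite{Asplund}, Troyanski \cite{Troyanski}), and Rockafellar \cite{Rock} extended Minty's surjectivity theorem to reflexive spaces. There, other operators can also stand in for $J$; see \cite{BWY}. This approach ends with reflexivity. By a form of James's theorem \cite{SR}, no continuous convex function on a nonreflexive space has a surjective subdifferential. Furthermore, Haydon \cite{Haydon} found an Asplund space with no equivalent norm that is either G\^ateaux smooth or strictly convex. The substitutes for Minty's theorem in the literature give approximate solutions (\cite{Gossez}, \cite[Theorem 3.6]{MAS}, \cite[Theorem 4.2]{SW}) or solutions in the bidual \cite[Corollary 9.10]{Faces}. An Asplund space is homeomorphic to its dual by the theorems of Kadec \cite{Kadec} and Toru\'nczyk \cite{Tor}, but those theorems say nothing about monotonicity.

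Our main result is Theorem~\ref{MAIN}. It says that \emph{$E$ is an Asplund space if, and only if, there is a monotone homeomorphism from $E$ onto $E^*$}, and that in this case the domain and the range can be prescribed. For example, if $E$ is reflexive or $E^*$ is separable, then any nonempty open convex subset of $E$ is mapped onto any nonempty open convex subset of $E^*$ by a monotone homeomorphism. For bounded sets in $\RR^n$, such a map comes from optimal transport (Brenier \cite{Brenier}, Caffarelli \cite{Caff}). Our proof uses neither a measure nor a renorming.

The principal tool, developed in Section~\ref{STAIRsec}, is an infinite alternation of sums and parallel sums that merges the good properties of countably many monotone sets. Section~\ref{BLOCKsec} supplies the sets to be merged, and Section~\ref{HOMEOsec} contains the main result. In Section~\ref{MINTYsec}, we obtain Minty's parametrization for every member of $\QQ$ over an Asplund space. In Section~\ref{NONMONsec}, we answer the question raised in \cite[Remark 4.3]{SW}.

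We now fix notation. We regard $E$ as a subspace of $E^{**}$. For $z=(x,x^*)$ and $w=(u,u^*)$ in $E^{**}\times E^*$, put
$$|z|:=\max(\|x\|,\|x^*\|),\qquad q(z):=\scal{x}{x^*},\qquad [z,w]:=\scal{x}{u^*}+\scal{u}{x^*}.$$
Then $q(z-w)=q(z)-[z,w]+q(w)$, $|q(z)|\le|z|^2$ and $|[z,w]|\le2|z||w|$. The projections of $A\subseteq E\times E^*$ are denoted by $\dom A$ and $\ran A$, and its \emph{Gossez extension} is
$$A^\sharp:=\{z\in E^{**}\times E^*: q(a-z)\ge0\text{ for all }a\in A\}.$$
We write $B_E$ for the closed unit ball of $E$, $\iota_C$ for the indicator function of $C\subseteq E$, and $\sigma_K$ for the support function on $E$ of $K\subseteq E^*$.

\begin{fact}[See {\cite[Theorem 3.6]{MAS}} or {\cite[Theorems 4.2 and 11.1]{Faces}}]\label{NI}
A set $A\subseteq E\times E^*$ belongs to $\QQ$ if, and only if, it is maximally monotone and
\begin{equation}\label{eNI}
\inf_{a\in A}q(a-z)\le0\quad\text{for all }z\in E^{**}\times E^*.
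\end{equation}
\end{fact}

It follows that $\QQ$ is invariant under translations, and under multiplication of either coordinate by a positive number. It contains $\gra\partial f$ whenever $f$ is proper, convex and lower semicontinuous \cite[Theorem 3.2]{SW}.

\begin{fact}[See {\cite[Theorems 8.4 and 8.8]{Dens}} and {\cite[Sections 4 and 9]{QMM}}]\label{SUM}
Let $A,B\in\QQ$.
\begin{enumerate}
\item If $\dom A$ meets the interior of $\dom B$ then
$$\{(x,s^*+t^*):(x,s^*)\in A,\ (x,t^*)\in B\}\in\QQ.$$
\item If $\ran A$ meets the interior of $\ran B$ then
$$\{(s+t,x^*):(s,x^*)\in A^\sharp,\ (t,x^*)\in B^\sharp,\ s+t\in E\}\in\QQ.$$
\end{enumerate}
\end{fact}

The analog of (i) for arbitrary maximally monotone sets is false \cite{Yang,Bot}. As in \cite[Definition 6.1]{SW}, $A$ has \emph{hyperdense range} if each $x^*\in E^*$ is the limit of the second coordinates of a bounded sequence in $A$.

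\begin{lemma}\label{HYPER}
\begin{enumerate}
\item A maximally monotone set with hyperdense range belongs to $\QQ$.
\item If $T\colon E^*\to E$ is continuous and monotone and $P:=\{(Tx^*,x^*):x^*\in E^*\}$, then $P^\sharp=P$ and $P\in\QQ$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $(s_n)$ is bounded and $s_n^*\to x^*$, then $\scal{s_n-x^{**}}{s_n^*-x^*}\to0$ for all $x^{**}\in E^{**}$. This gives \eqref{eNI}.

(ii) Let $(x^{**},x^*)\in P^\sharp$. Then $\scal{T(x^*+th^*)-x^{**}}{h^*}\ge0$ for all $h^*\in E^*$ and $t>0$. Letting $t\to0$, we get $x^{**}=Tx^*$. Hence $P^\sharp=P$, so $P$ is maximally monotone and (i) applies.
\end{proof}

\section{Staircases}\label{STAIRsec}

Asplund \cite{Asplund} combined two norms by repeated averaging in the space and in its dual. In this section we devise a counterpart for monotone sets that have no potential. It is modeled on an electrical ladder network, and \eqref{TELL} below is Tellegen's identity for that network.

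\begin{definition}
A \emph{block} is a set $G\in\QQ$ such that $tG\subseteq G$ for all $t\ge0$ and $q(w)\ge\half|w|^2$ for all $w\in G$.
\end{definition}

For instance, $\gra J$ is a block. Every element $w=(u,u^*)$ of a block satisfies
\begin{equation}\label{COMP}
|w|\le2\min(\|u\|,\|u^*\|).
\end{equation}
For the whole of this section, fix blocks $G_1,G_2,\dots$ and positive \emph{weights} $\eps_1,\eps_2,\dots$ whose sum is at most $\frac14$. Put $I:=\{0,1,2,\dots\}\cup\{\infty\}$ and $\eps_0:=\eps_\infty:=1$. The letters $k$ and $l$ always denote finite indices.

\begin{definition}
A \emph{staircase} is a sequence $\bz=(z_k)_{k\ge0}$ of points $z_k=(x_k,x_k^*)$ of $E^{**}\times E^*$ such that $x_k=x_{k-1}$ for odd $k$, $x_k^*=x_{k-1}^*$ for even $k\ge2$, and
$$N(\bz):=\Big(|z_0|^2+\sum_{k\ge1}|z_k-z_{k-1}|^2/\eps_k\Big)^{1/2}<\infty.$$
\end{definition}

The staircases form a vector space. By the Cauchy--Schwarz inequality,
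\begin{equation}\label{TAIL}
\sum_{l>k}|z_l-z_{l-1}|\le N(\bz)\Big(\sum_{l>k}\eps_l\Big)^{1/2}.
\end{equation}
So $|z_k|\le2N(\bz)$, and $z_k$ converges to a point $z_\infty=(x_\infty,x_\infty^*)$. We define linear functions $w_i=w_i(\bz)$, $i\in I$, by $w_0:=z_0$, $w_\infty:=(x_\infty,-x_\infty^*)$ and
$$w_k:=\begin{cases}\big(x_k,\ (x_k^*-x_{k-1}^*)/\eps_k\big)&\text{if $k$ is odd},\\ \big((x_k-x_{k-1})/\eps_k,\ x_k^*\big)&\text{if $k\ge2$ is even}.\end{cases}$$
For $k\ge1$ we have $q(z_k)-q(z_{k-1})=\eps_kq(w_k)$. Therefore, with absolute convergence,
\begin{equation}\label{TELL}
q(z_\infty)=\sum_{k\ge0}\eps_kq(w_k),\qquad\text{that is,}\qquad\sum_{i\in I}\eps_iq(w_i)=0.
\end{equation}
We call $\bz$ \emph{admissible} if $w_k\in G_k$ for all $k\ge1$. An admissible staircase lies in $E\times E^*$, because $x_{k-1}=x_k\in E$ for all odd $k$.

\begin{lemma}\label{EST}
If $\bz$ is admissible then $|z_k|\le2|z_0|$ and $|w_k|\le4|z_0|$ for all $k$, and
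$$\sum_{l>k}|z_l-z_{l-1}|\le4|z_0|\sum_{l>k}\eps_l.$$
\end{lemma}
\begin{proof}
Let $k\ge1$. Since $w_k$ shares a coordinate with $z_{k-1}$, \eqref{COMP} gives $|w_k|\le2|z_{k-1}|$. Also $|z_k-z_{k-1}|\le\eps_k|w_k|$. Hence $|z_k|\le|z_0|\prod_{l\ge1}(1+2\eps_l)\le e^{1/2}|z_0|$, and all three estimates follow.
\end{proof}

\begin{fact}[Fan \cite{Fan}]\label{MM}
Let $X$ be a nonempty convex set, and $Y$ a nonempty compact convex subset of a Hausdorff topological vector space. Let $h\colon X\times Y\to\RR$ be convex in its first variable, and concave and upper semicontinuous in its second. Then $\inf_X\max_Yh=\max_Y\inf_Xh$.
\end{fact}

\begin{theorem}\label{EXIST}
Suppose that $G_k^\sharp=G_k$ for all odd $k$, and let $G_0,G_\infty\in\QQ$. Then there is an admissible staircase with $w_0\in G_0$ and $w_\infty\in G_\infty$.
\end{theorem}
\begin{proof}
Let $\Gamma$ be the set of those $g\in\prod_{i\in I}G_i$ that have only finitely many nonzero terms. For $g\in\Gamma$ and a staircase $\bz$, put
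\begin{equation}\label{eH}
H(g,\bz):=\sum_{i\in I}\eps_iq\big(g_i-w_i(\bz)\big)=\sum_{i\in I}\eps_i\big(q(g_i)-[g_i,w_i(\bz)]\big).
\end{equation}
The second equality comes from \eqref{TELL}, and the last sum is finite. If $\mu$ is a finitely supported probability measure on $\Gamma$, put $H(\mu,\bz):=\int H(g,\bz)\,d\mu(g)$ and $\bar g_i:=\int g_i\,d\mu(g)$.

\smallskip
\emph{Step 1. There is $\rho>0$ such that, for each $\mu$, some staircase $\bz$ satisfies $N(\bz)\le\rho$ and $H(\mu,\bz)\ge0$.}

For $i\in\{0,\infty\}$, fix $a_i\in G_i$. Given $\mu$, choose $c_i\in E\times E^*$ with $|c_i|\le1$ and $[\bar g_i-a_i,c_i]\ge\half|\bar g_i-a_i|$. There is exactly one staircase $\bz'$ that is constant from $k=2$ onward and has $w_i(\bz')=a_i-c_i$ for $i\in\{0,\infty\}$. The numbers $N(\bz')$ and $|w_i(\bz')|$, $i\in I$, are bounded by some $m\ge1$ that does not depend on $\mu$. Let $g\in\Gamma$. For $i\in\{0,\infty\}$, the monotonicity of $G_i$ gives
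$$q\big(g_i-w_i(\bz')\big)=q(g_i-a_i)+[g_i-a_i,c_i]+q(c_i)\ge[g_i-a_i,c_i]-1.$$
For $k\ge1$, since $G_k$ is a block,
$$q\big(g_k-w_k(\bz')\big)\ge\half|g_k|^2-2m|g_k|-m^2\ge\tfrac14|g_k|^2-5m^2.$$
Summing, integrating and using Jensen's inequality,
$$H(\mu,\bz')\ge\half|\bar g_0-a_0|+\half|\bar g_\infty-a_\infty|+\tfrac14\sum_{k\ge1}\eps_k|\bar g_k|^2-4m^2.$$
If the right side is nonnegative, we take $\bz:=\bz'$.

Otherwise $|\bar g_0|$, $|\bar g_\infty|$ and $\sum_{k\ge1}\eps_k|\bar g_k|^2$ are bounded independently of $\mu$. Write $\bar g_i=(v_i,v_i^*)$. Let $\bz$ be the staircase with
$$z_0:=\Big(v_0,\ -v_\infty^*-\sum_{k\text{ odd}}\eps_kv_k^*\Big),$$
whose $k$th increment is $(0,\eps_kv_k^*)$ for odd $k$ and $(\eps_kv_k,0)$ for even $k$. Then $N(\bz)$ is bounded independently of $\mu$. For each $i\in I$, $w_i=w_i(\bz)$ shares a coordinate with $\bar g_i$, and so $q(\bar g_i-w_i)=0$. By the monotonicity of $G_i$,
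$$\int q(g_i-w_i)\,d\mu(g)=q(\bar g_i-w_i)+\half\iint q(g_i-g_i')\,d\mu(g)\,d\mu(g')\ge0.$$
Thus $H(\mu,\bz)\ge0$, which completes Step 1.

\smallskip
\emph{Step 2.} The set $Z$ of staircases with $N\le\rho$ is convex. It is compact for the product of the weak$^*$ topologies, since $N$ is lower semicontinuous and all coordinates are bounded. By \eqref{TAIL}, $z_k\to z_\infty$ uniformly on $Z$, so every $w_i$ is weak$^*$ continuous on $Z$. Since $g_i\in E\times E^*$, the last expression in \eqref{eH} is affine and continuous on $Z$. Step 1 and Fact~\ref{MM} therefore provide $\bz\in Z$ such that $H(g,\bz)\ge0$ for all $g\in\Gamma$.

For this $\bz$, let $d_i:=\inf_{b\in G_i}q(b-w_i)$. By Fact~\ref{NI}, $d_i\le0$. Taking the infimum of $H(g,\bz)$ over those $g\in\Gamma$ with $g_k=0$ for all finite $k>n$, we obtain
$$d_\infty+\sum_{k=0}^n\eps_kd_k\ge-\sum_{k>n}\eps_kq(w_k).$$
The right side tends to $0$ as $n\to\infty$. Hence $d_i=0$, and so $w_i\in G_i^\sharp$, for all $i\in I$. For odd $k$, the hypothesis now gives $x_{k-1}=x_k\in E$. Consequently every $w_i$ lies in $E\times E^*$, and the maximality of $G_i$ gives $w_i\in G_i$.
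\end{proof}

\begin{definition}\label{REG}
The sequence $(G_k)_{k\ge1}$ is \emph{regularizing} if $G_k^\sharp=G_k$ for all odd $k$ and, whenever $(u_n,u_n^*)$ and $(u,u^*)$ belong to $G_k$ and $\scal{u_n-u}{u_n^*-u^*}\to0$,
$$u_n\to u\ \text{ if $k$ is odd},\qquad\limsup_n\|u_n^*-u^*\|\le\|u\|/k\ \text{ if $k$ is even}.$$
\end{definition}

\begin{theorem}\label{AVER}
Let $(G_k)$ be regularizing and $A\in\QQ$. Then
$$\widehat A:=\{z_\infty:\bz\text{ is admissible and }z_0\in A\}$$
is the graph of a strictly monotone homeomorphism $F$ from $E$ onto $E^*$. Furthermore, $\gra(-F)$ meets every member of $\QQ$, and
\begin{equation}\label{LUM}
\scal{x_n-x}{Fx_n-Fx}\to0\quad\Longrightarrow\quad x_n\to x.
\end{equation}
\end{theorem}
\begin{proof}
Let $\bz$ and $\bz^n$ be admissible staircases that start in $A$. Applying \eqref{TELL} to $\bz^n-\bz$,
\begin{equation}\label{DIFF}
q(z_\infty^n-z_\infty)=\sum_{k\ge0}\eps_kq(w_k^n-w_k).
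\end{equation}
All the terms on the right are nonnegative, so $\widehat A$ is monotone. We claim that
\begin{equation}\label{CLAIM}
q(z_\infty^n-z_\infty)/(1+|z_\infty^n|)\to0\quad\Longrightarrow\quad z_\infty^n\to z_\infty.
\end{equation}
Assume the left side of \eqref{CLAIM}, and let $t_n:=\max(|w_1^n|,|w_2^n|)$. The definitions of $w_1$ and $w_2$ give $|z_0^n|\le2t_n$, and then $|z_\infty^n|\le4t_n$ by Lemma~\ref{EST}. On the other hand, one of the terms $k=1,2$ in \eqref{DIFF} is at least $\min(\eps_1,\eps_2)(\half t_n^2-8|z_0|t_n)$. Hence $(t_n)$ is bounded. It follows that $q(w_k^n-w_k)\to0$ for every $k$, and that there is $M$ with $|z_0|\le M$ and $|z_0^n|\le M$ for all $n$. Put $\eta_k:=8M\sum_{l>k}\eps_l$. From Definition~\ref{REG} and Lemma~\ref{EST},
\begin{align*}
\limsup_n\|x_\infty^n-x_\infty\|&\le\eta_k&&\text{for all odd }k,\\
\limsup_n\|x_\infty^{*n}-x_\infty^*\|&\le\eta_k+4M/k&&\text{for all even }k\ge2.
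\end{align*}
Letting $k\to\infty$ proves \eqref{CLAIM}.

The left side of \eqref{CLAIM} holds if $x_\infty^n\to x_\infty$, and also if $x_\infty^{*n}\to x_\infty^*$. So both coordinate projections are injective on $\widehat A$ (use constant sequences) and have continuous inverses. They are surjective by Theorem~\ref{EXIST}, applied with $G_0:=A$ and with $G_\infty:=\{x\}\times E^*$ or $G_\infty:=E\times\{-x^*\}$, which are graphs of subdifferentials. Thus $\widehat A$ is the graph of a homeomorphism $F$. Strict monotonicity and \eqref{LUM} follow from \eqref{CLAIM}. Finally, Theorem~\ref{EXIST} says that $\gra(-F)$ meets every $G_\infty\in\QQ$.
\end{proof}

\section{Two blocks constructed from well--orderings}\label{BLOCKsec}

We now show that every Asplund space has a regularizing sequence. Both constructions below encode a vector by the increments of a monotone transfinite sequence, much as Kadec encoded vectors by sequences of deviations in his work on homeomorphisms (see \cite{Kadec}). The first uses the running maximum that is familiar from Skorokhod's reflection problem. The second uses transfinite slicing, as in Jayne--Rogers \cite{JR}. In both, monotonicity comes from the quadratic form of the tail operator (see \cite[Example 9.3]{Faces}).

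Given an ordinal $\tau$, write $\ell^1:=\ell^1([0,\tau])$, and $\ell^1_+$ for its positive cone. For $c\in\ell^1$, let
$$D(c):=\sum_{\alpha\le\beta}c_\alpha c_\beta=\half\Big(\sum_\alpha c_\alpha\Big)^2+\half\sum_\alpha c_\alpha^2.$$

\begin{lemma}\label{ORD}
\begin{enumerate}
\item If $\phi\colon[0,\tau]\to\RR$ is monotone and continuous, and $\alpha\le\gamma\le\tau$, then $\phi(\gamma)-\phi(\alpha)=\sum_{\alpha\le\beta<\gamma}\big(\phi(\beta+1)-\phi(\beta)\big)$.
\item Let $a^n,a\in\ell^1_+$. If $a^n\to a$ coordinatewise and $\|a^n\|_1\to\|a\|_1$, then $\|a^n-a\|_1\to0$. In particular, this is so if $D(a^n-a)\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) follows by transfinite induction on $\gamma$. For (ii), apply dominated convergence to $\|a^n-a\|_1=\|a^n\|_1-\|a\|_1+2\sum_\alpha(a_\alpha-a_\alpha^n)^+$.
\end{proof}

\begin{proposition}\label{PBLOCK}
Over any Banach space there is a block $P$ such that $P^\sharp=P$ and such that $x_n\to x$ whenever $(x_n,x_n^*),(x,x^*)\in P$ and $\scal{x_n-x}{x_n^*-x^*}\to0$.
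\end{proposition}
\begin{proof}
Enumerate the unit sphere of $E$ as $(e_\alpha)_{\alpha<\tau}$. For $x^*\in E^*$ and $\alpha\le\tau$, let
$$m_\alpha(x^*):=\sup\big(\{0\}\cup\{\scal{e_\beta}{x^*}:\beta<\alpha\}\big).$$
As a function of $\alpha$, this is nondecreasing and continuous, and runs from $0$ to $\|x^*\|$. Put $a_\alpha(x^*):=m_{\alpha+1}(x^*)-m_\alpha(x^*)$ for $\alpha<\tau$, $a_\tau(x^*):=0$, and
$$Tx^*:=\sum_{\alpha<\tau}a_\alpha(x^*)e_\alpha\in E.$$
By Lemma~\ref{ORD}(i), $\|Tx^*\|\le\|a(x^*)\|_1=\|x^*\|$. Each $m_\alpha$ is continuous and positively homogeneous on $E^*$. By Lemma~\ref{ORD}(ii), the same is true of $T$.

We have $\scal{e_\alpha}{y^*}\le m_{\alpha+1}(y^*)=\sum_{\beta\le\alpha}a_\beta(y^*)$, with equality if $a_\alpha(y^*)>0$. Hence $\scal{Tx^*}{y^*}\le\sum_{\beta\le\alpha}a_\alpha(x^*)a_\beta(y^*)$, with equality if $x^*=y^*$. Consequently,
$$\scal{Tx^*-Ty^*}{x^*-y^*}\ge D\big(a(x^*)-a(y^*)\big).$$
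In particular, $T$ is monotone and $\scal{Tx^*}{x^*}\ge\half\|x^*\|^2$. By Lemmas~\ref{HYPER}(ii) and \ref{ORD}(ii), $P:=\{(Tx^*,x^*):x^*\in E^*\}$ has the required properties.
\end{proof}

Recall that $E$ is an \emph{Asplund space} if every continuous convex function on $E$ is Fr\'echet differentiable on a dense set.

\begin{fact}[See \cite{Phelps}]\label{ASP}
\begin{enumerate}
\item $E$ is an Asplund space if, and only if, each of its separable subspaces has a separable dual.
\item If $K\subseteq E^*$ is weak$^*$ compact and convex and $\sigma_K$ is Fr\'echet differentiable at $x$, then the diameter of $\{k^*\in K:\scal{x}{k^*}>\sigma_K(x)-t\}$ tends to $0$ as $t\downarrow0$.
\end{enumerate}
\end{fact}

\begin{fact}[Br\o ndsted--Rockafellar \cite{BR}]\label{BRfact}
Let $f$ be proper, convex and lower semicontinuous on $E$, $t>0$, and $f(x)+f^*(x^*)\le\scal{x}{x^*}+t^2$. Then there is $z\in\gra\partial f$ with $|z-(x,x^*)|\le t$.
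\end{fact}

\begin{proposition}\label{RBLOCK}
Let $E$ be an Asplund space and $\delta>0$. Then there is a block $R_\delta$ such that $\limsup_n\|x_n^*-x^*\|\le\delta\|x\|$ whenever $(x_n,x_n^*),(x,x^*)\in R_\delta$ and $\scal{x_n-x}{x_n^*-x^*}\to0$.
\end{proposition}
\begin{proof}
\emph{Step 1: the construction.} Let $K$ be weak$^*$ compact and convex, with $0\in K\ne\{0\}$. Then $\sigma_K$ is Fr\'echet differentiable at some point where it is positive. By Fact~\ref{ASP}(ii), we can remove from $K$ a nonempty weak$^*$ open slice of diameter at most $\delta$ that does not contain $0$. We start from $K_0:=B_{E^*}$ and repeat this, taking intersections at limit ordinals. This produces a decreasing family $(K_\alpha)_{\alpha\le\tau}$ of weak$^*$ compact convex sets, with $K_\tau=\{0\}$ and $\operatorname{diam}(K_\alpha\setminus K_{\alpha+1})\le\delta$ for $\alpha<\tau$.

Let $\sigma_\alpha:=\sigma_{K_\alpha}$. These functions are nonnegative, sublinear and $1$--Lipschitz. For $x\in E$, the family $\sigma(x):=(\sigma_\alpha(x))_{\alpha\le\tau}$ decreases from $\|x\|$ to $0$. By weak$^*$ compactness, it belongs to $C[0,\tau]$, whose dual is $\ell^1$. Define $W\colon\ell^1\to C[0,\tau]$ by $(Wb)_\alpha:=\sum_{\beta\ge\alpha}b_\beta$, so that $\scal{Wb}{b}=D(b)$. Put $a_\alpha(x):=\sigma_\alpha(x)-\sigma_{\alpha+1}(x)$ for $\alpha<\tau$, and $a_\tau(x):=0$. By Lemma~\ref{ORD}, $Wa(x)=\sigma(x)$, $\|a(x)\|_1=\|x\|$ and, for $b\in\ell^1_+$,
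\begin{equation}\label{ACONV}
\sigma_\alpha(y_n)\to(Wb)_\alpha\text{ for all }\alpha\quad\Longrightarrow\quad\|a(y_n)-b\|_1\to0.
\end{equation}
In particular, $a\colon E\to\ell^1$ is continuous.

For $b\in\ell^1_+$, let $f_b:=\sum_\alpha b_\alpha\sigma_\alpha$. Then
\begin{equation}\label{SUBD}
\partial f_b(x)=\Big\{\sum_\alpha b_\alpha k_\alpha^*:\ k_\alpha^*\in\partial\sigma_\alpha(x)\text{ for all }\alpha\Big\}.
\end{equation}
Indeed, the right side is convex, and it is weak$^*$ compact as a continuous image of $\prod_\alpha\partial\sigma_\alpha(x)$. Its support function is $\sum_\alpha b_\alpha\sigma_\alpha'(x;\cdot)$, which equals $f_b'(x;\cdot)$ by dominated convergence. From \eqref{SUBD},
\begin{equation}\label{HAUS}
\partial f_b(x)\subseteq\partial f_c(x)+\|b-c\|_1B_{E^*}\qquad(b,c\in\ell^1_+).
\end{equation}
We define $Sx:=\partial f_{a(x)}(x)$ and $R_\delta:=\gra S$. Clearly $tR_\delta\subseteq R_\delta$ for $t\ge0$.

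\smallskip
\emph{Step 2: the inequalities.} Let $x^*\in Sx$ and $y^*\in Sy$. Since $f_{a(x)}$ is sublinear, $\scal{y}{x^*}\le f_{a(x)}(y)=\scal{Wa(y)}{a(x)}$, with equality if $y=x$. Hence
\begin{equation}\label{RMON}
\scal{x-y}{x^*-y^*}\ge D\big(a(x)-a(y)\big).
\end{equation}
So $S$ is monotone and $\scal{x}{x^*}\ge\half\|x\|^2$. Also $\|x^*\|\le\|x\|$ by \eqref{SUBD}. If $a_\alpha(x)>0$ then $\partial\sigma_\alpha(x)\subseteq K_\alpha\setminus K_{\alpha+1}$, and similarly for $y$. Expand $x^*$ and $y^*$ as in \eqref{SUBD}, and separate the common part $\min(a_\alpha(x),a_\alpha(y))$ of the coefficients. This gives
$$\|x^*-y^*\|\le\delta\|x\|+\|a(x)-a(y)\|_1.$$
With \eqref{RMON} and Lemma~\ref{ORD}(ii), this proves the assertion about sequences. It remains to show that $R_\delta\in\QQ$, for which we use Lemma~\ref{HYPER}(i).

\smallskip
\emph{Step 3: maximality.} Let $(x,x^*)\in R_\delta^\sharp$ with $x\in E$, and put $f:=f_{a(x)}$. Let $h\in B_E$, $t>0$ and $y^*\in S(x+th)$. From \eqref{HAUS},
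$$\scal{h}{x^*}\le\scal{h}{y^*}\le\frac{f(x+2th)-f(x+th)}{t}+\|a(x+th)-a(x)\|_1.$$
Letting $t\to0$, we get $\scal{h}{x^*}\le f'(x;h)$. Thus $x^*\in\partial f(x)=Sx$.

\smallskip
\emph{Step 4: the range is hyperdense.} By homogeneity, we need only approximate $x^*\in E^*$ with $\|x^*\|=1$. The sets
$$B:=\{b\in\ell^1_+:\|b\|_1\le3\}\quad\text{and}\quad C:=\{b\in B:x^*\le f_b\text{ on }E\}$$
are convex and weak$^*$ compact, because $f_b(x)=\scal{\sigma(x)}{b}$. The unit mass at the ordinal $0$ belongs to $C$. The function $(b,c)\mapsto\scal{Wb}{b-c}$ on $C\times C$ is convex in $b$, is affine and weak$^*$ continuous in $c$, and vanishes on the diagonal. By Fact~\ref{MM}, there is $c\in C$ with $\scal{Wb}{b-c}\ge0$ for all $b\in C$. Replacing $b$ by $c+t(b-c)$, dividing by $t$ and letting $t\downarrow0$,
\begin{equation}\label{VI}
\scal{Wc}{c}\le\scal{Wc}{b}\quad\text{for all }b\in C.
\end{equation}
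When $b$ is the unit mass at $0$, this gives $\half\|c\|_1^2\le\|c\|_1$. So $\|c\|_1\le2$.

Let $p(x):=\max_\alpha\big(\sigma_\alpha(x)-(Wc)_\alpha\big)^+$, so that $3p(x)=\max_{b\in B}\scal{\sigma(x)-Wc}{b}$. The infimum of $f_b-x^*$ over $E$ is $0$ if $b\in C$, and $-\infty$ if $b\in B\setminus C$. Hence, from Fact~\ref{MM} and \eqref{VI},
$$\inf_{x\in E}\big(3p(x)-\scal{x}{x^*}\big)=\max_{b\in C}\big(-\scal{Wc}{b}\big)=-\scal{Wc}{c}.$$
Let $(x_n)$ be a minimizing sequence. We can rewrite $3p(x_n)-\scal{x_n}{x^*}+\scal{Wc}{c}$ as
$$(3-\|c\|_1)p(x_n)+\sum_\alpha c_\alpha\big(p(x_n)+(Wc)_\alpha-\sigma_\alpha(x_n)\big)+\big(f_c(x_n)-\scal{x_n}{x^*}\big).$$
Every term here is nonnegative, and so tends to $0$. Thus $p(x_n)\to0$, and $\sigma_\alpha(x_n)\to(Wc)_\alpha$ whenever $c_\alpha>0$.

In fact, this convergence holds for every $\alpha$. If $c_\beta=0$ for all $\beta\ge\alpha$, then $0\le\sigma_\alpha(x_n)\le p(x_n)$. Otherwise, let $\beta\ge\alpha$ be least with $c_\beta>0$. Then $(Wc)_\beta=(Wc)_\alpha$ and $\sigma_\beta(x_n)\le\sigma_\alpha(x_n)\le(Wc)_\alpha+p(x_n)$. The case $\alpha=0$ shows that $(x_n)$ is bounded.

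Finally, $f_c^*(x^*)=0$ and $f_c(x_n)-\scal{x_n}{x^*}\to0$. So Fact~\ref{BRfact} gives $(y_n,y_n^*)\in\gra\partial f_c$ with $y_n-x_n\to0$ and $y_n^*\to x^*$. By \eqref{ACONV}, $\|a(y_n)-c\|_1\to0$, and by \eqref{HAUS}, $\operatorname{dist}(x^*,Sy_n)\to0$.
\end{proof}

\section{Monotone homeomorphisms between open convex sets}\label{HOMEOsec}

We first construct a replacement for the duality mapping. Observe that \eqref{NEARJ} with $\theta=1$ would say that $Fx\in Jx$.

\begin{theorem}\label{DUAL}
Let $E$ be an Asplund space and $0<\theta<1$. Then there is a positively homogeneous, strictly monotone homeomorphism $F$ from $E$ onto $E^*$ such that \eqref{LUM} holds, $\gra(-F)$ meets every member of $\QQ$, and
\begin{equation}\label{NEARJ}
\scal{x}{Fx}\ge\theta\max(\|x\|,\|Fx\|)^2\quad\text{for all }x\in E.
\end{equation}
\end{theorem}
\begin{proof}
Let $G_k:=P$ for odd $k$ and $G_k:=R_{1/k}$ for even $k$. By Propositions~\ref{PBLOCK} and \ref{RBLOCK}, this sequence is regularizing. Choose weights whose sum $\eps\le\frac14$ satisfies $(1+4\eps)^{-2}\ge\theta$, and apply Theorem~\ref{AVER} to $A:=\gra J$. All the sets involved are cones, so $F$ is positively homogeneous. If $\bz$ is admissible and $z_0\in\gra J$, then $q(z_\infty)\ge q(z_0)=|z_0|^2$ by \eqref{TELL}, and $|z_\infty|\le(1+4\eps)|z_0|$ by Lemma~\ref{EST}. This gives \eqref{NEARJ}.
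\end{proof}

This map can itself be used to build staircases.

\begin{lemma}\label{AGAIN}
Let $F$ be as in Theorem~\ref{DUAL} with $\theta=\half$, and put $G_k:=\gra F$ for all $k\ge1$. Then $(G_k)$ is a regularizing sequence of blocks. For any weights as in Section~\ref{STAIRsec}, each $z_0\in E\times E^*$ is the initial point of exactly one admissible staircase. The map $z_0\mapsto z_2$ carries members of $\QQ$ onto members of $\QQ$.
\end{lemma}
\begin{proof}
The first assertion follows from Theorem~\ref{DUAL} and Lemma~\ref{HYPER}(ii) with $T:=F^{-1}$. Admissibility means that $x_k^*=x_{k-1}^*+\eps_kFx_{k-1}$ for odd $k$, and $x_k=x_{k-1}+\eps_kF^{-1}x_{k-1}^*$ for even $k$. The proof of Lemma~\ref{EST} applies to the sequence defined by this recursion, and shows that $N(\bz)<\infty$. The map $z_0\mapsto z_1$ preserves $\QQ$ by Fact~\ref{SUM}(i). For $z_1\mapsto z_2$, use Fact~\ref{SUM}(ii) with $B:=\{(\eps_2F^{-1}x^*,x^*):x^*\in E^*\}$. Since $B^\sharp=B$, the vectors $t$ and $s$ occurring there lie in $E$, and so $(s,x^*)\in A$.
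\end{proof}

\begin{definition}
An open set $V\subseteq E^*$ is \emph{weak$^*$ exhaustible} if it is the union of an increasing sequence of weak$^*$ closed convex sets.
\end{definition}

The interior of a weak$^*$ closed convex set is weak$^*$ exhaustible, as we see by shrinking the set toward an interior point. This covers $E^*$, all open balls and, if $E$ is reflexive, all open convex sets. If $E^*$ is separable then again every open convex set qualifies: it is a countable union of closed balls, and the convex hull of finitely many of these is weak$^*$ compact.

\begin{theorem}[Main theorem]\label{MAIN}
The following are equivalent.
\begin{enumerate}
\item $E$ is an Asplund space.
\item For every nonempty open convex $U\subseteq E$ and every nonempty weak$^*$ exhaustible open $V\subseteq E^*$, there is a strictly monotone homeomorphism from $U$ onto $V$.
\item There is a monotone homeomorphism from $E$ onto $E^*$.
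\item There is a monotone homeomorphism from some nonempty open subset of $E$ onto some open subset of $E^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (ii)$\Rightarrow$(iii)$\Rightarrow$(iv).

\smallskip
``(i)$\Rightarrow$(ii)'' We use a back--and--forth argument. After translation, $0\in U$ and $0\in V$. Write $V=\bigcup_{n\ge0}V_n$, with the sets $V_n$ increasing, weak$^*$ closed and convex. By Baire's theorem, some $V_n$ has an interior point $v^*$. A small negative multiple of $v^*$ lies in $V$, so after discarding finitely many sets we may suppose that $0$ is interior to $V_0$. Put
$$C_n:=\tfrac{n+1}{n+2}\big(\overline U\cap(n+1)B_E\big),\qquad K_n:=\tfrac{n+1}{n+2}\big(V_n\cap(n+1)B_{E^*}\big),$$
and $D_n:=C_n\times K_n$. The sets $C_n$ are closed and convex with union $U$, and the sets $K_n$ are weak$^*$ compact and convex with union $V$. All of them have $0$ as an interior point. There are numbers $1\ge\delta_0\ge\delta_1\ge\dots>0$ such that
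\begin{equation}\label{ROOM}
C_n+\delta_nB_E\subseteq C_{n+1}\quad\text{and}\quad K_n+\delta_nB_{E^*}\subseteq K_{n+1}.
\end{equation}

Let $\lambda_n:=2^{-n-4}\delta_n/(n+1)$. Consider the staircases of Lemma~\ref{AGAIN} with the weights $\lambda_n,\lambda_n,\lambda_{n+1},\lambda_{n+1},\dots$, whose sum is at most $4\lambda_n\le\frac14$. Write $\Lambda_n$ for the map $z_0\mapsto z_2$, and $\Phi_n$ for the map $z_0\mapsto z_\infty$. Then $\Phi_n=\Phi_{n+1}\circ\Lambda_n$. By Lemma~\ref{EST},
\begin{equation}\label{MOVE}
\max\big(|\Lambda_nz-z|,|\Phi_nz-z|\big)\le2^{-n}\delta_n|z|/(n+1)\qquad(z\in E\times E^*).
\end{equation}
By \eqref{ROOM}, both $\Lambda_n$ and $\Phi_n$ map $D_n$ into $D_{n+1}$.

We next choose sets $A_n\in\QQ$, all containing $0$, such that
\begin{gather}
\Lambda_n(A_n)\cap D_{n+1}\subseteq A_{n+1},\label{KEEP}\\
\dom A_n\subseteq C_n\ \text{ for even }n,\qquad\ran A_n\subseteq K_n\ \text{ for odd }n.\label{CUT}
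\end{gather}
Let $A_0:=\{0\}\times E^*$. Given $A_n$, Lemma~\ref{AGAIN} shows that $0\in\Lambda_n(A_n)\in\QQ$. If $n+1$ is even, let $A_{n+1}$ be the set in Fact~\ref{SUM}(i), with $A:=\Lambda_n(A_n)$ and $B:=\gra\partial\iota_{C_{n+1}}$. Then \eqref{KEEP} and \eqref{CUT} are clear. If $n+1$ is odd, use Fact~\ref{SUM}(ii) instead, with $B:=\gra\partial\sigma_K$ and $K:=K_{n+1}$. In this case, \eqref{KEEP} and \eqref{CUT} follow from
$$\{0\}\times K\subseteq B\subseteq B^\sharp\subseteq E^{**}\times K.$$
To see the last inclusion, let $(x^{**},x^*)\in B^\sharp$, $x\in E$ and $k^*\in\partial\sigma_K(x)$. Then $\scal{tx-x^{**}}{k^*-x^*}\ge0$ for all $t>0$. Hence $\scal{x}{x^*}\le\sigma_K(x)$ for all $x$, and so $x^*\in K$.

Put $H_n:=\Phi_n(A_n\cap D_n)$. Then $H_n\subseteq D_{n+1}\subseteq U\times V$, and \eqref{KEEP} gives $H_n\subseteq H_{n+1}$. By Theorem~\ref{AVER}, $\Phi_n(A_n)$ is the graph of a strictly monotone homeomorphism $F_n$ from $E$ onto $E^*$. Any two points of $\bigcup_nH_n$ lie in a single $\gra F_n$. So this union is the graph of a strictly monotone injection $\Psi$ from a subset of $U$ into $V$.

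Let $m\ge0$, $x\in C_m$, and let $n>m$ be odd. There is $z=(s,s^*)\in A_n$ with $\Phi_nz=(x,F_nx)$. By \eqref{CUT}, $s^*\in K_n$, and by \eqref{MOVE}, $\|s\|\le\|x\|+\half|z|$. Hence $|z|\le2(n+1)$. Using \eqref{MOVE} again, $\|s-x\|\le\delta_n\le\delta_m$, and so $s\in C_{m+1}\subseteq C_n$. Thus $z\in A_n\cap D_n$, and $(x,F_nx)\in H_n$. We have shown that $\Psi$ is defined on all of $C_m$ and agrees there with $F_n$.

Exchanging the two coordinates and taking $n>m$ even, the same argument shows that $\Psi^{-1}$ is defined on all of $K_m$ and agrees there with $F_n^{-1}$. By \eqref{ROOM}, the interiors of the sets $C_m$ cover $U$, and those of the sets $K_m$ cover $V$. Therefore $\Psi$ is a homeomorphism from $U$ onto $V$.

\smallskip
``(iv)$\Rightarrow$(i)'' Let $\Psi\colon U\to V$ be as in (iv). We may suppose that $0\in U$ and $\Psi0=0$. Let $K\subseteq V$ be a closed ball of positive radius with center $0$. The set
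$$A:=\{(\Psi^{-1}k^*+u,\ k^*):(u,k^*)\in\gra\partial\sigma_K\}$$
is monotone. We check \eqref{eNI} at a point $z=(x^{**},x^*)$. If $x^*\in K$, use $a:=(\Psi^{-1}x^*,x^*)$. Otherwise choose $u\in E$ with $\scal{u}{x^*}>\sigma_K(u)$, and $k^*\in\partial\sigma_K(u)$, and use $a:=(\Psi^{-1}k^*+tu,k^*)$ with $t$ large. By Fact~\ref{NI}, any maximally monotone extension $\gra S$ of $A$ belongs to $\QQ$.

Choose $\rho>0$ with $2\rho B_E\subseteq\Psi^{-1}(K)$. Then $\Psi x\in Sx$ for $\|x\|\le2\rho$. Since $\Psi$ is continuous and $S$ is monotone, the argument of Lemma~\ref{HYPER}(ii) gives $Sx=\{\Psi x\}$ for $\|x\|\le\rho$. Since $\Psi^{-1}$ is continuous, there is $\gamma>0$ such that
\begin{equation}\label{GAM}
x\in U\ \text{ and }\ \|\Psi x\|\le3\gamma\quad\Longrightarrow\quad\|x\|<\rho.
\end{equation}

Let $Y_0$ be a separable subspace of $E$. Inductively choose a separable subspace $Y_{n+1}\supseteq Y_n$ that norms every element of the separable set $\Psi(Y_n\cap U)$. Let $Y$ be the closure of $\bigcup_nY_n$, and $C:=\rho B_Y$. By continuity,
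\begin{equation}\label{NORMING}
\|\Psi y\|=\|(\Psi y)|_Y\|\quad\text{for all }y\in C.
\end{equation}
Let $y^*\in\gamma B_{E^*}$ and $n\ge1$. By Fact~\ref{SUM}(i), the graph of $n(S+\partial\iota_C)$ is $r_L$--dense. So there are $y_n\in C$ and $p_n^*\in\partial\iota_C(y_n)$ with $r_L\big(y_n,n(\Psi y_n+p_n^*-y^*)\big)\le\half$. This forces $n\|\Psi y_n+p_n^*-y^*\|\le\rho+1$, and hence $\Psi y_n+p_n^*\to y^*$. Since $\scal{y_n}{\Psi y_n}\ge0$,
$$\rho\|p_n^*|_Y\|=\scal{y_n}{p_n^*}\le\scal{y_n}{\Psi y_n+p_n^*}\le\rho\|\Psi y_n+p_n^*\|.$$
With \eqref{NORMING}, this gives $\limsup_n\|\Psi y_n\|\le2\gamma$. By \eqref{GAM}, $\|y_n\|<\rho$ for large $n$, and then $p_n^*|_Y=0$. Thus $(\Psi y_n)|_Y\to y^*|_Y$. By the Hahn--Banach theorem, $\gamma B_{Y^*}$ therefore lies in the closure of the separable set $\{(\Psi y)|_Y:y\in C\}$. So $Y^*$ and its quotient $Y_0^*$ are separable, and (i) follows from Fact~\ref{ASP}(i).
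\end{proof}

\begin{remark}
``Homeomorphism'' cannot be weakened to ``bijection'' in Theorem~\ref{MAIN}(iii). Suppose that the norm of $E$ is G\^ateaux smooth, which can be arranged in any separable space. Take $G_k:=P$ for odd $k$, and $G_k:=\gra J$ for even $k\ge0$. If $\scal{u-v}{Ju-Jv}=0$, then $Jv$ is a subgradient of $j$ at $u$, and so $Ju=Jv$. By \eqref{DIFF}, two admissible staircases that start in $G_0$ and have $q(z_\infty-z_\infty')=0$ must have $z_\infty=z_\infty'$. Theorem~\ref{EXIST} now gives a strictly monotone bijection from $E$ onto $E^*$. In particular, there is one from $\ell^1(\mathbb N)$ onto $\ell^\infty(\mathbb N)$.
\end{remark}

\section{Minty parametrizations}\label{MINTYsec}

In this section, $E$ is an Asplund space and $F$ is as in Theorem~\ref{DUAL}. If $A$ is $r_L$--dense then $A-\gra(-J)$ is dense in $E\times E^*$, by \cite[Theorem 4.2]{SW}. For $A\in\QQ$, replacing $J$ by $F$ turns this into a decomposition of $E\times E^*$ as a topological product.

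\begin{theorem}\label{MINTY}
Let $S\colon E\rightrightarrows E^*$ be monotone and $A:=\gra S$. The following are equivalent.
\begin{enumerate}
\item $A$ is closed and $r_L$--dense.
\item For all $\lambda>0$, $(a,b)\mapsto a-b$ is a homeomorphism from $A\times\gra(-\lambda F)$ onto $E\times E^*$.
\item For all $\lambda>0$, $(s,s^*)\mapsto s^*+\lambda Fs$ is a homeomorphism from $A$ onto $E^*$.
\item For all $\lambda>0$, $\ran(S+\lambda F)=E^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
``(i)$\Rightarrow$(ii)'' By Theorem~\ref{DUAL} and the invariance properties of $\QQ$, $\gra(-\lambda F)$ meets $A-y$ for every $y\in E\times E^*$. So the map is surjective, and it is obviously continuous. Suppose that $y_n=a_n-b_n$ converges to $y=a-b$, where $a_n,a\in A$, $b_n=(x_n,-\lambda Fx_n)$ and $b=(x,-\lambda Fx)$. Expanding $q(a_n-a)\ge0$,
$$\lambda\scal{x_n-x}{Fx_n-Fx}\le2|b_n-b||y_n-y|+|y_n-y|^2.$$
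By \eqref{NEARJ}, the left side grows quadratically with $|b_n|$, so $(b_n)$ is bounded. The left side therefore tends to $0$, and \eqref{LUM} gives $x_n\to x$. Hence $b_n\to b$ and $a_n\to a$. This proves both that the map is injective and that its inverse is continuous.

``(ii)$\Rightarrow$(iii)'' Restrict the map to the inverse image of $\{0\}\times E^*$. This consists of the pairs $\big((s,s^*),(s,-\lambda Fs)\big)$ with $(s,s^*)\in A$.

``(iii)$\Rightarrow$(iv)'' This is clear.

``(iv)$\Rightarrow$(i)'' Let $(x,x^*)\in A^\sharp$ with $x\in E$. Choose $(s,s^*)\in A$ with $s^*+Fs=x^*+Fx$. Then $\scal{s-x}{Fs-Fx}\le0$, so $s=x$ and $s^*=x^*$. Thus $A$ is maximally monotone. Now let $(x^{**},x^*)\in E^{**}\times E^*$ and $\lambda>0$, and choose $(s,s^*)\in A$ with $s^*+\lambda Fs=x^*$. From \eqref{NEARJ},
$$\scal{s-x^{**}}{s^*-x^*}=\lambda\scal{x^{**}-s}{Fs}\le\lambda\big(\|x^{**}\|\|Fs\|-\theta\|Fs\|^2\big)\le\frac{\lambda\|x^{**}\|^2}{4\theta}.$$
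Letting $\lambda\to0$ gives \eqref{eNI}, and Fact~\ref{NI} applies.
\end{proof}

\begin{corollary}
For each $A\in\QQ$, there is a homeomorphism of $E\times E^*$ onto itself that carries $A$ onto $\{0\}\times E^*$.
\end{corollary}
\begin{proof}
Send $(s,s^*)-(x,-Fx)$, where $(s,s^*)\in A$ and $x\in E$, to $(x,s^*+Fs)$, and use Theorem~\ref{MINTY}(ii) and (iii).
\end{proof}

Our next result says that the members of $\QQ$ are exactly the closed sets that can be approximated by graphs of monotone homeomorphisms.

\begin{theorem}
A closed set $A\subseteq E\times E^*$ belongs to $\QQ$ if, and only if, for each $\eta>0$ there is a map $\Phi\colon A\to E\times E^*$ such that $|\Phi a-a|\le\eta|a|$ for all $a\in A$ and $\Phi(A)$ is the graph of a monotone homeomorphism from $E$ onto $E^*$.
\end{theorem}
\begin{proof}
``$\Rightarrow$'' In Lemma~\ref{AGAIN}, take weights with sum at most $\min(\eta,1)/4$, and put $\Phi z_0:=z_\infty$. Now apply Lemma~\ref{EST} and Theorem~\ref{AVER}.

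``$\Leftarrow$'' Let $\Phi_n$ correspond to $\eta=1/n$, $n\ge2$. Letting $n\to\infty$ shows that $A$ is monotone. Fix $a\in A$ and $y\in E\times E^*$. By Lemma~\ref{HYPER}(ii), there are $a_n\in A$ such that $c_n:=\Phi_na_n-y$ satisfies $r_L(c_n)\le1/n$. The points $d_n:=\Phi_na-y$ are bounded and $q(c_n-d_n)\ge0$, so
$$\half|c_n|^2\le1-q(c_n)\le1+2|c_n||d_n|+|d_n|^2.$$
Thus $(c_n)$ is bounded, and hence so is $(a_n)$. It follows that $\Phi_na_n-a_n\to0$. Since $r_L$ is uniformly continuous on bounded sets, $r_L(a_n-y)\to0$.
\end{proof}

\section{Nonmonotone sets}\label{NONMONsec}

We return to an arbitrary Banach space. Simons and Wang ask in \cite[Remark 4.3]{SW} whether the density of $A-\gra(-J)$ implies the $r_L$--density of $A$. The answer depends on the norm.

\begin{theorem}\label{CONVERSE}
The following are equivalent.
\begin{enumerate}
\item Every $A\subseteq E\times E^*$ for which $A-\gra(-J)$ is dense is $r_L$--dense.
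\item There is $M\ge0$ such that, for all $x,u\in E$ and $x^*,u^*\in E^*$,
\begin{align*}
j(x+u)+j(x-u)-2j(x)&\le M\|u\|^2,\\
j^*(x^*+u^*)+j^*(x^*-u^*)-2j^*(x^*)&\le M\|u^*\|^2.
\end{align*}
\end{enumerate}
If these conditions hold then $E$ is isomorphic to a Hilbert space.
\end{theorem}
\begin{proof}
Put $B:=\gra(-J)$ and $h(y):=\sup_{b\in B}r_L(y+b)\in[0,\infty]$. We first show that (ii) is equivalent to
\begin{equation}\label{HB}
h\le M'|\cdot|^2\quad\text{for some }M'\ge0.
\end{equation}
If $x^*\in Jx$, then $r_L\big((u,-u^*)+(x,-x^*)\big)$ equals
$$\big\{j(x+u)-j(x)-\scal{u}{x^*}\big\}+\big\{j^*(x^*+u^*)-j^*(x^*)-\scal{x}{u^*}\big\}-\scal{u}{u^*}.$$
Both expressions in braces are nonnegative. Adding their values at $\pm u$, and at $\pm u^*$, gives the two left sides in (ii). So (ii) implies \eqref{HB}. Conversely, taking $u^*=0$ or $u=0$, we see that \eqref{HB} gives the inequalities in (ii) for all $x\in E$ and all $x^*\in\ran J$. This suffices, since $\ran J$ is dense by the Bishop--Phelps theorem.

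Suppose that \eqref{HB} holds. For $a\in A$, $b\in B$ and $y\in E\times E^*$, we have $r_L(a-y)\le h(a-b-y)\le M'|a-b-y|^2$. This gives (i).

Suppose that (i) holds. The set $A:=\{z\in E\times E^*:r_L(z)\ge1\}$ is not $r_L$--dense, so $A-B$ misses some ball. On that ball, $h\le1$. Now $h-q$ is convex, being the supremum over $b=(v,v^*)\in B$ of the convex functions
$$y=(u,u^*)\mapsto j(u+v)+j^*(u^*+v^*)+[y,b]+q(b).$$
Also, $tB=B$ for all real $t\ne0$, so $h(ty)=t^2h(y)$. Hence $h-q$ is bounded above on a ball and on its negative, and therefore on a ball with center $0$. By homogeneity, \eqref{HB} follows.

Finally, iterating the inequalities in (ii) shows that $E$ and $E^*$ have Rademacher type $2$. So $E$ has type $2$ and cotype $2$, and such a space is isomorphic to a Hilbert space by Kwapie\'n's theorem \cite{Kw}.
\end{proof}

\begin{example}
Let $E$ be $\RR^2$ with the $p$--norm, $p\ne2$. If $p<2$, the first inequality in Theorem~\ref{CONVERSE}(ii) fails for $x=(1,0)$ and $u=(0,t)$ as $t\to0$. If $p>2$, the second fails in the same way. So the closed set $A:=\{z:r_L(z)\ge1\}$ is not $r_L$--dense, although $A-\gra(-J)$ is dense.
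\end{example}

\begin{thebibliography}{99}

\bibitem{Asplund} E. Asplund, Averaged norms, \emph{Israel J. Math.} 5 (1967), 227--233.

\bibitem{BWY} H. H. Bauschke, X. Wang and L. Yao, General resolvents for monotone operators: characterization and extension, arXiv:0810.3905.

\bibitem{Bot} R. I. Bo\c t, Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator, arXiv:2609.13906.

\bibitem{Brenier} Y. Brenier, Polar factorization and monotone rearrangement of vector-valued functions, \emph{Comm. Pure Appl. Math.} 44 (1991), 375--417.

\bibitem{BR} A. Br\o ndsted and R. T. Rockafellar, On the subdifferentiability of convex functions, \emph{Proc. Amer. Math. Soc.} 16 (1965), 605--611.

\bibitem{Caff} L. A. Caffarelli, The regularity of mappings with a convex potential, \emph{J. Amer. Math. Soc.} 5 (1992), 99--104.

\bibitem{Fan} K. Fan, Minimax theorems, \emph{Proc. Nat. Acad. Sci. U.S.A.} 39 (1953), 42--47.

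\bibitem{Gossez} J.-P. Gossez, Op\'erateurs monotones non lin\'eaires dans les espaces de Banach non r\'eflexifs, \emph{J. Math. Anal. Appl.} 34 (1971), 371--395.

\bibitem{Haydon} R. Haydon, A counterexample to several questions about scattered compact spaces, \emph{Bull. London Math. Soc.} 22 (1990), 261--268.

\bibitem{JR} J. E. Jayne and C. A. Rogers, Borel selectors for upper semi-continuous set-valued maps, \emph{Acta Math.} 155 (1985), 41--79.

\bibitem{Kadec} M. I. Kadec, Proof of the topological equivalence of all separable infinite-dimensional Banach spaces, \emph{Funct. Anal. Appl.} 1 (1967), 53--62.

\bibitem{Kw} S. Kwapie\'n, Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients, \emph{Studia Math.} 44 (1972), 583--595.

\bibitem{MAS} M. Marques Alves and B. F. Svaiter, On the surjectivity properties of perturbations of maximal monotone operators in non-reflexive Banach spaces, \emph{J. Convex Anal.} 18 (2011), 209--226; numbering as in arXiv:0805.4609.

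\bibitem{Minty} G. J. Minty, Monotone (nonlinear) operators in Hilbert space, \emph{Duke Math. J.} 29 (1962), 341--346.

\bibitem{Phelps} R. R. Phelps, \emph{Convex Functions, Monotone Operators and Differentiability}, 2nd ed., Lecture Notes in Math. 1364, Springer, 1993.

\bibitem{Rock} R. T. Rockafellar, On the maximality of sums of nonlinear monotone operators, \emph{Trans. Amer. Math. Soc.} 149 (1970), 75--88.

\bibitem{SR} J. Saint Raymond, Weak compactness and variational characterization of the convexity, \emph{Mediterr. J. Math.} 10 (2013), 927--940.

\bibitem{Dens} S. Simons, ``Densities'' and maximal monotonicity, \emph{J. Convex Anal.} 23 (2016), 1017--1050.

\bibitem{QMM} S. Simons, Quasidense monotone multifunctions, \emph{Set-Valued Var. Anal.} 26 (2018), 5--26; numbering as in arXiv:1612.02500.

\bibitem{Faces} S. Simons, Faces of quasidensity, arXiv:2407.00479.

\bibitem{SW} S. Simons and X. Wang, Weak subdifferentials, $r_L$--density and maximal monotonicity, arXiv:1412.4386.

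\bibitem{Tor} H. Toru\'nczyk, Characterizing Hilbert space topology, \emph{Fund. Math.} 111 (1981), 247--262.

\bibitem{Troyanski} S. L. Troyanski, On locally uniformly convex and differentiable norms in certain non-separable Banach spaces, \emph{Studia Math.} 37 (1971), 173--180.

\bibitem{Yang} W. Yang, Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification, arXiv:2609.10487.

\end{thebibliography}

\end{document}
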